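\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Monge's problem for non--decreasing functions of a norm:
a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\ell$ be non--decreasing and lower semicontinuous, and let $\|\cdot\|$ be any norm on $\R^d$.
We determine the functions $\ell$ for which the cost $\ell(\|y-x\|)$ has an optimal transport map
whenever the initial distribution is absolutely continuous and the optimal cost is finite.
We do the same when the marginals are also required to be mutually singular.
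The condition is stated in terms of the strict local minima of $r\mapsto\ell(r)-\lambda r$
and depends on neither the norm nor the dimension.
In the mutually singular case, all convex and all concave $\ell$ satisfy it, and no other $C^2$ function does.
The main step shows that any coupling with an absolutely continuous first marginal can be replaced by one
whose displacement is stochastically no longer and has a direction determined by the starting point.
We also give an application to the transport problem with a random speed limit of Mikami and Yamamoto.
\end{abstract}

Keywords: Monge problem, non--convex cost, concave cost, arbitrary norm, random speed limit

AMS subject classifications: 49Q22, 49J45, 60E15

\section{Introduction}\label{intro}

Fix $d\ge1$ and a norm $\|\cdot\|$ on $\R^d$, which need not be smooth or strictly convex.
We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set.
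Given $P_0,P_1$ in the set $\mathcal P(\R^d)$ of Borel probability measures,
we write $(X_0,X_1)\in\Pi(P_0,P_1)$ if $X_0,X_1$ are random variables, on some probability space,
with laws $P_0,P_1$. For a non--decreasing function $\ell:[0,\infty)\to[0,\infty]$, put
\begin{equation}\label{T}
T(P_0,P_1):=\inf\{E[\ell(\|X_1-X_0\|)]:(X_0,X_1)\in\Pi(P_0,P_1)\}.
\end{equation}
An \emph{optimal map} is a Borel map $\Phi$ such that $(X_0,\Phi(X_0))$ is a minimizer of (\ref{T}).
Monge's problem asks for such a map. The usual assumption on the data is $P_0\ll dx$.

For convex $\ell$ the problem is solved.
The quadratic cost is due to Brenier \cite{Br}, and strictly convex functions of $y-x$ to Gangbo and McCann \cite{GM}.
The case $\ell(r)=r$ goes back to Sudakov \cite{Su}.
It was proved for various classes of norms in \cite{EG,TW,CFM,AP,AKP,Ca},
and for every norm by Champion and De Pascale \cite{CD}.
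Convex constraints on $y-x$ were considered in \cite{JS,CJY}, and general convex costs by Bardelloni and Bianchini \cite{BB}.

Much less is known when $\ell$ is not convex.
For the Euclidean norm and strictly concave $\ell$, optimal maps exist if $P_0\ll dx$ and $P_0$, $P_1$ are mutually singular
(see \cite{GM,PPS}). Some such restriction is needed, because the common mass stays in place.
This result uses the twist condition, that is, the injectivity of the gradient of the cost in $x$ as a function of $y$
(see \cite{V,CD2}). That condition fails if $\ell$ is affine on an interval or if the unit sphere contains a segment.
The case $\ell(r)=r$ shows that it is not necessary.

Mikami and Yamamoto \cite{MY} looked for a Lagrangian formulation of (\ref{T}) for non--convex costs.
One of their problems restricts the speed of a path by a random variable $M$ whose law belongs to a given set $B$.
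They reduced it, for the Euclidean norm and non--increasing $g(m)=\ell(m)/m$, to
\begin{equation}\label{TV}
\begin{split}
T^V(P_0,P_1;B):=\inf\{&E[g(M)\|X_1-X_0\|;M>0]:(X_0,X_1)\in\Pi(P_0,P_1),\\
&\quad \|X_1-X_0\|\le M\text{ a.s., the law of $M$ is in }B\}.
\end{split}
\end{equation}
The triples $(X_0,X_1,M)$ in (\ref{TV}) are our starting point.
We read $M$ as the duration of a journey at speed at most one.
If two particles meet and exchange the remaining parts of their journeys, the law of $M$ does not change.
Hence $E[\ell(M)]$ does not change, whatever $\ell$ is.
This makes a non--crossing argument available without convexity.
We use it to show that the direction of $X_1-X_0$ can always be chosen as a function of $X_0$
when $P_0\ll dx$ (see Theorem \ref{thm:dir}).

It remains to decide when the length of $X_1-X_0$ can be chosen in this way too.
Theorem \ref{thm:main} gives a necessary and sufficient condition, valid for every non--decreasing lower semicontinuous $\ell$,
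for optimal maps to exist whenever $P_0\ll dx$ and $T(P_0,P_1)<\infty$.
It also gives the corresponding condition for mutually singular marginals.
We do not know of an earlier characterization of these costs, even for $d=1$.
The theorem contains the known existence result for convex $\ell$.
It extends the existence result for concave costs to all norms and all concave $\ell$,
and it covers costs that are neither convex nor concave.
We do not discuss uniqueness, or (\ref{T}) with non--monotone $\ell$.

Several tools come from earlier work.
Selection by secondary variational problems is used in \cite{AP,AKP,CD}.
Density bounds obtained by discretizing the target appear in \cite{Sa,CD}.
The argument that two nearly measure preserving evolutions of one set must overlap is that of \cite{Gi,CH},
and such evolutions are used to exclude atoms on transport rays in \cite{BC}.
Here they are applied to triples with the law of $M$ fixed.

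Section \ref{main} contains the statements and section \ref{proofs} the proofs.
An elementary lemma on functions of one variable is proved in the Appendix.

\section{Main result}\label{main}

The following is assumed whenever we consider (\ref{T}).

\medskip\noindent
(H). $\ell:[0,\infty)\to[0,\infty]$ is non--decreasing and lower semicontinuous
(equivalently, non--decreasing and left continuous), and $\ell(0)=0$.

\medskip
Let $D$ be $[0,\infty)$ or $(0,\infty)$.
We call $(P_0,P_1)$ \emph{$D$--admissible} if $P_0\ll dx$, $T(P_0,P_1)<\infty$ and,
in the case $D=(0,\infty)$, the measures $P_0$ and $P_1$ are mutually singular. Put
$$f_\lambda(r):=\ell(r)-\lambda r .$$
A point $r\ge0$ is a \emph{$\lambda$--well} if $f_\lambda(u)>f_\lambda(r)$ for all $u\ge0$, $u\ne r$, close enough to $r$.
Recall that $\ell$ is differentiable a.e.\ on $\{\ell<\infty\}$. Our conditions are the following.

\medskip\noindent
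(W1). For every $\lambda\ge0$, $D$ contains at most one $\lambda$--well.

\noindent
(W2). For a.e.\ $s>0$ with $\ell(s)<\infty$, $D$ contains no $\ell'(s)$--well other than $s$.

\begin{theorem}\label{thm:main}
Assume (H), and let $D=[0,\infty)$ or $(0,\infty)$.
For every $d\ge1$ and every norm on $\R^d$, the following are equivalent.\\
(i) (W1) and (W2) hold.\\
(ii) Every $D$--admissible pair has an optimal map.\\
(iii) An optimal map exists for every $D$--admissible pair of compactly supported absolutely continuous measures,
whose supports are disjoint in the case $D=(0,\infty)$.
\end{theorem}

\begin{corollary}\label{cor:cc}
Assume (H). If $\ell$ is convex on $[0,\infty)$, every $[0,\infty)$--admissible pair has an optimal map.
If $\ell$ is convex on $(0,\infty)$, or finite and concave there, every $(0,\infty)$--admissible pair has an optimal map.
\end{corollary}

Among smooth functions there are no other examples.

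\begin{corollary}\label{cor:smooth}
Assume (H), and that $\ell$ is finite and has a locally Lipschitz derivative on $(0,\infty)$.\\
(i) Every $(0,\infty)$--admissible pair has an optimal map if and only if $\ell$ is convex or concave on $(0,\infty)$.\\
(ii) Every $[0,\infty)$--admissible pair has an optimal map if and only if $\ell$ is convex on $[0,\infty)$.
\end{corollary}

\begin{remark}
Without smoothness the class is larger.\\
(i) Let $\ell$ be continuous, with slopes $1$, $2$ and $a\ge0$ on $(0,1)$, $(1,2)$ and $(2,\infty)$.
For $D=(0,\infty)$, (W1)--(W2) hold if and only if $a\notin(1,2)$.
For $D=[0,\infty)$, they hold if and only if $a=1$ or $a\ge2$.\\
(ii) The function $\ell=1_{(1,\infty)}$ satisfies (W1)--(W2) with $D=[0,\infty)$.
So $P(\|X_1-X_0\|\le1)$ is maximized over $\Pi(P_0,P_1)$ by a map whenever $P_0\ll dx$.
The function $1_{(1,\infty)}+1_{(2,\infty)}$ violates (W1).\\
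(iii) Let $C$ be the Cantor function, and let $\ell'(r)$ be $C(r)$ on $[0,1]$, $C(2-r)$ on $[1,2]$ and $0$ on $[2,\infty)$.
Then (W1)--(W2) hold with $D=(0,\infty)$. So Corollary \ref{cor:smooth}, (i) does not extend to $C^1$ functions.
\end{remark}

The next result does not refer to a cost.
It implies that, under (H), every $[0,\infty)$--admissible pair has a minimizer
whose direction is a function of $X_0$, even if (W1) or (W2) fails.

\begin{theorem}\label{thm:dir}
Let $P_0\ll dx$ and $(X_0,X_1)\in\Pi(P_0,P_1)$.
There are $(Y_0,Y_1)\in\Pi(P_0,P_1)$ and a Borel map $\theta:\R^d\to\R^d$ with $\|\theta\|\equiv1$ such that
\begin{gather*}
Y_1=Y_0+\|Y_1-Y_0\|\,\theta(Y_0)\quad\text{a.s.},\\
P(\|Y_1-Y_0\|>a)\le P(\|X_1-X_0\|>a),\quad a\ge0 .
\end{gather*}
\end{theorem}

Finally we return to (\ref{TV}).

\begin{corollary}\label{cor:speed}
Let $g:(0,\infty)\to(0,\infty)$ be strictly decreasing, let $P_0\ll dx$, and let $B$ be a set of probability measures on $[0,\infty)$.
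If $T^V(P_0,P_1;B)$ is finite and attained, then it has a minimizer with $X_1=\Phi(X_0,M)$ for a Borel map $\Phi$.
\end{corollary}

\begin{remark}
For the Euclidean norm and $g(m)=\ell(m)/m$, \cite[Theorem 2.3]{MY} turns this minimizer into an optimal process
for their Lagrangian problem. The process goes straight from $X_0$ to $\Phi(X_0,M)$ at speed $M$ and then stops,
so it is a function of $(X_0,M)$.
The argument $M$ cannot be omitted. If $P_0$ is uniform on $[0,1]$, $P_1=(P_0+\delta_5)/2$ and
$B=\{(\delta_0+\delta_{10})/2\}$, then every triple in (\ref{TV}) has $P(X_1=5|X_0)=1/2$.
\end{remark}

\section{Proofs of results in section 2}\label{proofs}

Let $K$ be the closed unit ball of $\|\cdot\|$ and
$$Z:=\{\zeta=(x,y,m)\in\R^d\times\R^d\times[0,\infty):\|y-x\|\le m\}.$$
Put $v(\zeta):=(y-x)/m\in K$ if $m>0$, and $v(\zeta):=0$ if $m=0$.
The \emph{energy} $e(\zeta):=m|v(\zeta)|^2$ is continuous on $Z$.
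If $v,v'\in K$, $a,a'\ge0$ and $a+a'>0$, then
\begin{equation}\label{jensen}
\|av+a'v'\|\le a+a',\qquad \frac{|av+a'v'|^2}{a+a'}\le a|v|^2+a'|v'|^2 .
\end{equation}
The second inequality is strict if $aa'>0$ and $v\neq v'$.

A \emph{plan} is a finite Borel measure on $Z$, and a \emph{subplan} of $\pi$ is a plan $\pi'\le\pi$.
A compactly supported plan is \emph{minimal} if it minimizes the integral of $e$ among the plans
with the same $x$--, $y$-- and $m$--marginals.
By weak compactness, every compactly supported plan has the same marginals as some minimal plan.
A plan is \emph{locally minimal} if all its compactly supported subplans are minimal.
A minimal plan is locally minimal, since an improvement of a subplan improves the plan.

We use the following consequence of Kellerer's duality theorem \cite{Ke} (see \cite[Proposition 2.1]{BGMS}).

\begin{lemma}\label{lem:K}
Let $\pi$ be a plan and $\mathcal N\subset Z\times Z$ a Borel set.
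Either $\pi$ is concentrated on a Borel set $\Gamma$ with $\mathcal N\cap(\Gamma\times\Gamma)=\emptyset$,
or some measure on $Z\times Z$ with both marginals equal to $\pi$ gives positive mass to $\mathcal N$.
\end{lemma}

In the second case we restrict that measure to a compact subset of $\mathcal N$ of positive mass and divide it by two.
The sum of its two marginals is then a nonzero compactly supported subplan of $\pi$.
If every pair in $\mathcal N$ is strictly improved by a Borel exchange of coordinates, so is this subplan.
This is how the lemma will be used.

The following proposition is the main step.

\begin{proposition}\label{prop}
Let $\pi$ be a locally minimal plan with $x$--marginal $p(x)dx$, and let $\kappa_x$ be the conditional law of $m$ given $x$.
Put
$$S_\delta:=\{x:p(x)\kappa_x([\delta,\infty))>0\},\qquad S:=\bigcup_{\delta>0}S_\delta .$$
(i) There is a Borel map $\theta:\R^d\to K$ such that $y=x+m\theta(x)$, $\pi$--a.e.\\
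(ii) Put $F_t(x):=x+t\theta(x)$. For $0<t<\delta$ and every Borel set $A\subset\R^d$,
$$|S_\delta\cap F_t^{-1}(A)|\le(1-t/\delta)^{-d}|A| .$$
(iii) Let $A\subset S$ be a Borel set. For a.e.\ $x\in A$ and all $\varepsilon>0$,
the set $\{t\in(0,\varepsilon):F_t(x)\in A\}$ has positive measure.
\end{proposition}

\begin{proof}
Put $G_t(\zeta):=x+tv(\zeta)$.

\emph{Step 1.} We claim that, for $0<t<\delta$, a minimal plan carried by $\{m\ge\delta\}$ is concentrated on a Borel set $\Gamma$ such that
\begin{equation}\label{nocoll}
\zeta,\zeta'\in\Gamma,\quad G_t(\zeta)=G_t(\zeta')\quad\Longrightarrow\quad v(\zeta)=v(\zeta'),\quad x=x'.
\end{equation}
Let $m,m'\ge\delta$, $G_t(\zeta)=G_t(\zeta')$ and $v:=v(\zeta)\ne v':=v(\zeta')$. Then
$$y-x'=(m-t)v+tv',\qquad y'-x=(m'-t)v'+tv .$$
By (\ref{jensen}), the triples $(x',y,m)$ and $(x,y',m')$ belong to $Z$,
and their total energy is less than $e(\zeta)+e(\zeta')$.
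This exchange preserves the three marginals, so Lemma \ref{lem:K} gives the claim.

\emph{Step 2.} Let $\pi'$ be a minimal plan carried by $\{m\ge\delta\}$, with $x$--marginal at most $a\,dx$ for a constant $a$.
We claim that some minimal plan $\tilde\pi$ with the same marginals satisfies
\begin{equation}\label{dens}
(G_t)_\#\tilde\pi\le a(1-t/\delta)^{-d}dx,\qquad 0<t<\delta .
\end{equation}
Choose Borel maps $y\mapsto y_n$ and $m\mapsto m_n$, with finitely many values on bounded sets,
such that $\|y_n-y\|\le1/n$ and $m+1/n\le m_n\le m+2/n$.
Let $\pi_n$ be the image of $\pi'$ under $(x,y,m)\mapsto(x,y_n,m_n)\in Z$,
and let $\tilde\pi_n$ be a minimal plan with the marginals of $\pi_n$.
Fix $t$, and take $\Gamma$ from Step 1 for $\tilde\pi_n$. We can write $\tilde\pi_n$ as a finite sum
$$\tilde\pi_n=\sum_{y,m}p_{y,m}(x)dx\otimes\delta_{(y,m)},$$
where $\sum p_{y,m}\le a$ everywhere, and $p_{y,m}(x)=0$ unless $(x,y,m)\in\Gamma$.
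The map $G_t(\cdot,y,m)$ is a homothety of ratio $1-t/m$. Let $x_{y,m}(\cdot)$ be its inverse.
The density of $(G_t)_\#\tilde\pi_n$ at $z$ is
$$\sum_{y,m}(1-t/m)^{-d}p_{y,m}(x_{y,m}(z)).$$
By (\ref{nocoll}), the point $x_{y,m}(z)$ is the same in all nonzero terms. So $\tilde\pi_n$ satisfies (\ref{dens}).
All these plans are carried by one compact subset of $Z\cap\{m\ge\delta\}$, on which $G_t$ is continuous.
A weak limit point $\tilde\pi$ therefore satisfies (\ref{dens}) and has the marginals of $\pi'$.
It is minimal because $\int e\,d\tilde\pi_n\le\int e\,d\pi_n\to\int e\,d\pi'$.

\emph{Step 3.} Suppose that (i) fails.
Then, for a set of $x$ of positive $p(x)dx$--measure, the support of the conditional law of $(y,m)$
contains two points with $m>0$ and different values of $(y-x)/m$.
There are only countably many boxes with rational vertices. So we find compact boxes
$Q_i=U\times V_i\times I_i$, $i=1,2$, with $I_i\subset[\delta,\infty)$ for some $\delta>0$,
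a compact set $A\subset U$ with $|A|>0$, and $a>0$, with two properties.
First, the ranges of $(y-x)/m$ on $Q_1$ and on $Q_2$ are disjoint.
Second, the $x$--marginal of each $\pi|_{Q_i}$ is at least $a1_Adx$.

Choose $\pi_i\le\pi|_{Q_i}$ with $x$--marginal $a1_Adx$, and let $\tilde\pi_i$ be given by Step 2.
Then $\tilde\pi_i$ is carried by $A\times V_i\times I_i$.
The plan $\tilde\pi_1+\tilde\pi_2$ has the same marginals and energy as $\pi_1+\pi_2\le\pi$, so it is minimal.
By (\ref{nocoll}), the measures $(G_t)_\#\tilde\pi_i$ are carried by two disjoint analytic subsets of $A+tK$.
Each has mass $a|A|$, and (\ref{dens}) gives
$$2(1-t/\delta)^d|A|\le|A+tK| .$$
Since $A$ is compact, the right side tends to $|A|$ as $t\downarrow0$. This contradiction proves (i).

\emph{Step 4.} The sets $A_n:=\{x:|x|\le n,\ p(x)\kappa_x([\delta,n])\ge1/n\}$ increase to $S_\delta$.
Take a compactly supported subplan $\pi'$ of $\pi$, carried by $\{m\ge\delta\}$, with $x$--marginal $n^{-1}1_{A_n}dx$.
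Let $\tilde\pi$ be given by Step 2. The plan $(\pi'+\tilde\pi)/2$ is minimal.
Applying (i) to it, we see that $v(\zeta)=\theta(x)$ also holds $\tilde\pi$--a.e.
Thus (\ref{dens}) reads $(F_t)_\#(1_{A_n}dx)\le(1-t/\delta)^{-d}dx$. Letting $n\to\infty$ gives (ii).

\emph{Step 5.} If (iii) fails, there are $\varepsilon,\delta>0$ and a compact set $A'\subset A\cap S_\delta$ with $|A'|>0$
such that $F_t(x)\notin A'$ for a.e.\ $(t,x)\in(0,\varepsilon)\times A'$.
For a.e.\ small $t$, (ii) then gives
$$|A'|\le(1-t/\delta)^{-d}\,|(A'+tK)\setminus A'| .$$
The right side tends to $0$, which is a contradiction.
\end{proof}

Fix $c_0>\max_{v\in K}|v|^2$, and put $\nu(z):=|z|^2/\|z\|+c_0\|z\|$ and $\nu(0):=0$.
The function $\nu$ is positively homogeneous and locally Lipschitz away from $0$, so it is Lipschitz.
Since $m\mapsto e(x,y,m)+c_0m$ is strictly increasing on $[\|y-x\|,\infty)$,
\begin{equation}\label{tight}
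e(\zeta)+c_0m\ge\nu(y-x)\ \text{ on }Z,\quad\text{with equality if and only if }m=\|y-x\|.
\end{equation}
To \emph{tighten} a plan means to replace $m$ by $\|y-x\|$.

\begin{proof}[Proof of Theorem \ref{thm:dir}]
Partition $\R^d$ into unit cubes and condition on the cube that contains $X_0$.
This reduces the proof to the case where $P_0$ has compact support.
Then $\nu(y-x)-\nu(y)$ is bounded and continuous on $\operatorname{supp}P_0\times\R^d$.
The couplings whose distance is stochastically dominated by $\|X_1-X_0\|$ form a nonempty weakly compact set.
Let $(Y_0,Y_1)$ minimize $E[\nu(Y_1-Y_0)-\nu(Y_1)]$ on this set, and let $\pi$ be the law of $(Y_0,Y_1,\|Y_1-Y_0\|)$.

Suppose that a compactly supported subplan of $\pi$ is not minimal.
Replace it by a minimal plan with the same three marginals, and tighten.
The new coupling is in the same set, and by (\ref{tight}) it is strictly better.
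So $\pi$ is locally minimal, and Proposition \ref{prop}, (i) applies.
We have $\|\theta\|=1$ a.e.\ on $S$, and elsewhere we can redefine $\theta$ to be a unit vector.
\end{proof}

We turn to Theorem \ref{thm:main}.
For a function $f$ and $a<b$ with $f(a)<\infty$, write $f[a,b]:=(f(b)-f(a))/(b-a)$.
A \emph{$\lambda$--piece} is a maximal open interval in $(0,\infty)$ on which $\ell$ is finite and affine with slope $\lambda$.
There are countably many pieces. We denote their union by $G$.
In order to speak of left derivatives at $0$, we put $\ell(r):=-r$ for $r<0$.

\begin{lemma}\label{lem:1d}
Assume (H) and (W1). All points below are taken in $D\cap\{\ell<\infty\}$, and $\lambda\in[0,\infty)$.\\
(i) The one--sided derivatives $\ell'_\pm(r)\in[-1,\infty]$ exist at every point,
and $\ell'_+(r)=\infty$ for at most one $r$.
The sign of $f_\lambda(r\pm t)-f_\lambda(r)$ is constant for small $t>0$.

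We denote this sign by $s^\pm_\lambda(r)\in\{-1,0,1\}$, and call $r$ \emph{$\lambda$--critical} if $\ell'_-(r)\le\lambda\le\ell'_+(r)$.\\
(ii) At most one $\lambda$--critical point has $s^+_\lambda=1$, and at most one has $s^-_\lambda=1$.\\
(iii) If $r_0$ is a $\lambda$--well and $r\ne r_0$ is $\lambda$--critical,
then $r>0$, $\ell'(r)=\lambda$, and $\ell$ is finite and concave near $r$.\\
(iv) Only countably many $\lambda$ have two critical points and no well.\\
(v) There are at most three $\lambda$--pieces.
\end{lemma}

The proof is in the Appendix. In Theorem \ref{thm:main}, (ii) clearly implies (iii). We prove the other two implications.

\begin{proof}[Proof of Theorem \ref{thm:main}, (i)$\Rightarrow$(ii)]
By (H), the infimum (\ref{T}) is attained.
Condition a minimizer on the unit cube that contains $X_0$.
The resulting pairs of marginals are $D$--admissible, and optimal maps for them combine into an optimal map for $(P_0,P_1)$.
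So we may assume that the density $p$ of $P_0$ vanishes outside a bounded set.

\emph{Step 1: choice of a minimizer.}
Define $k$ on $[0,\infty)$ by $k:=0$ outside $G$ and
$$k(r):=-\sqrt{\frac{(r-a)(b-r)}{b-a}}\quad\text{on each piece }(a,b),$$
which is read as $-\sqrt{r-a}$ if $b=\infty$.
On each piece, $k$ is smooth and strictly convex, with $k'_+(a)=-\infty$, and $k'_-(b)=\infty$ if $b<\infty$.
Since $k^2$ is $1$--Lipschitz, $|k(r)-k(r')|\le|r-r'|^{1/2}$.

Among the minimizers of (\ref{T}), take those that minimize $E[\nu(X_1-X_0)-\nu(X_1)]$.
Among these, take one that minimizes $E[k(\|X_1-X_0\|)-k(\|X_1\|)]$.
This is possible by weak compactness, because both integrands are bounded and continuous on $\operatorname{supp}P_0\times\R^d$.
Put $M:=\|X_1-X_0\|$, and let $\pi$ be the law of $(X_0,X_1,M)$.
Admissibility gives $M\in D$ and $\ell(M)<\infty$ a.s. Put
$$\mathbf c(\zeta):=(\ell(m),\ e(\zeta)+c_0m,\ k(m)),$$
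and let $\preceq$ denote the lexicographic order.
By (H) and (\ref{tight}), tightening does not increase $\mathbf c$ in this order.
Therefore $\int\mathbf c\,d\pi'\preceq\int\mathbf c\,d\pi''$ whenever $\pi'\le\pi$ and $\pi''$
are compactly supported plans with the same $x$-- and $y$--marginals.

In particular, $\pi$ is locally minimal. We use the notation of Proposition \ref{prop}, with $\|\theta\|\equiv1$.
Apply Lemma \ref{lem:K} to the pairs that are strictly improved by exchanging $x,x'$ and tightening.
We obtain a Borel set $\Gamma$ of full $\pi$--measure such that
\begin{equation}\label{lex}
\mathbf c(\zeta)+\mathbf c(\zeta')\preceq\mathbf c(x',y,u)+\mathbf c(x,y',u')
\end{equation}
for all $\zeta,\zeta'\in\Gamma$, $u\ge\|y-x'\|$ and $u'\ge\|y'-x\|$.
We may assume that $y=x+m\theta(x)$, $m\in D$ and $\ell(m)<\infty$ on $\Gamma$.
Put $\Gamma_x:=\{m:(x,x+m\theta(x),m)\in\Gamma\}$.

Let $m\in\Gamma_x$, $m'\in\Gamma_{x'}$ and $F_t(x)=F_{t'}(x')$, where $0\le t'<t<m$ and $t'\le m'$. Put $h:=t-t'$. Then
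$$y-x'=(m-t)\theta(x)+t'\theta(x'),\qquad y'-x=(m'-t')\theta(x')+t\theta(x).$$
So we can take $u=m-h$ and $u'=m'+h$ in (\ref{lex}). The first component gives
\begin{equation}\label{ex1}
\ell[m-h,m]\le\ell[m',m'+h].
\end{equation}
By (\ref{jensen}), this exchange does not increase the second component.
Hence, if $t'=0$ and equality holds in (\ref{ex1}), then
\begin{equation}\label{ex2}
k[m-t,m]\le k[m',m'+t],\qquad\text{and}\qquad\theta(x')=\theta(x)\ \text{ if }m'>0 .
\end{equation}

\emph{Step 2: lengths at which $\ell$ is concave.}
Let $O$ be the set of $r>0$ near which $\ell$ is finite and concave.
We show that the law of $M$ is absolutely continuous on $O\setminus G$.

Take a compact interval $J$ and $\delta\in(0,1)$ such that $J+[-\delta,\delta]$ lies in an open subinterval of $(0,\infty)$
on which $\ell$ is finite and concave. For a Borel set $I\subset J$, put
$$A(I):=\{x:p(x)\kappa_x((I\setminus G)\cap\Gamma_x)>0\}\subset S_\delta .$$
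Let $I$ be an interval of length $\varepsilon\in(0,\delta/4]$.
We claim that the sets $F_{2j\varepsilon}(A(I))$, for integers $1\le j\le\delta/(4\varepsilon)$, are disjoint.
Otherwise (\ref{ex1}) holds for some $m,m'\in I\setminus G$ and $h\in[2\varepsilon,\delta/2]$.
Since $m'>m-h$, concavity gives the reverse inequality, with equality only if $\ell$ is affine on $(m-h,m'+h)$.
Then $m\in G$, which is false.

These disjoint analytic sets lie in a fixed ball, and each has measure at least $2^{-d}|A(I)|$ by Proposition \ref{prop}, (ii).
Hence $|A(I)|\le C\varepsilon$, with $C$ independent of $I$.
Covering a Borel null set $N\subset J$ by intervals of small total length, we get $|A(N)|=0$.
Thus $P(M\in N\setminus G)=0$. Countably many such $J$ cover $O$, and the assertion follows.

\emph{Step 3: comparison of lengths at one starting point.}
Let $\Lambda$ be the countable set that consists of the slopes of all pieces and the values in Lemma \ref{lem:1d}, (iv).
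For $n\ge1$, $\alpha\in\mathbb Q\cup\Lambda$ and $\beta\in\mathbb Q$, consider the three conditions
\begin{equation}\label{fam}
\ell[u,u+t]\le\alpha;\qquad \ell[u,u+t]<\alpha;\qquad \ell[u,u+t]=\alpha\ \text{ and }\ k[u,u+t]\le\beta .
\end{equation}
Each of them defines the set $H$ of those $u\ge0$ with $\ell(u)<\infty$ that satisfy it for all $t\in(0,1/n)$.
Let $\mathcal H$ be the countable family of these sets.
Each $H$ is coanalytic, so it has a Borel subset $H^0$ with $P(M\in H\setminus H^0)=0$.
For $\pi$--a.e.\ $\zeta$ with $x\in S$ and $m\in H$, the point $x$ belongs to
$\{x\in S:\kappa_x(H^0\cap\Gamma_x)>0\}$. Apply Proposition \ref{prop}, (iii) to this set, for every $H$, and use Step 2.
For a.e.\ $x\in S$ we obtain a set $R(x)\subset\Gamma_x$ with $\kappa_x(R(x))=1$ and the following properties.

(a) If $m'\in R(x)\cap H$ and $H\in\mathcal H$, then $\Gamma_{F_t(x)}\cap H\ne\emptyset$ for arbitrarily small $t>0$.

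(b) $R(x)$ contains no point of $O\setminus G$ that belongs to the exceptional null set of (W2).

Let $m,m'\in R(x)$, possibly equal. We claim that
\begin{equation}\label{first}
\ell'_-(m)\le\ell'_+(m'),\qquad s^-_\lambda(m)+s^+_\lambda(m')\ge0\quad(\lambda\in\Lambda).
\end{equation}
This is clear for $m=0$, since $\ell'_-(0)=-1$ and $s_\lambda^-(0)=1$.
Let $m>0$ and $m'\in H$. By (a) and (\ref{ex1}), there are arbitrarily small $t$ for which
$\ell[m-t,m]\le\ell[u,u+t]$ with some $u\in H$.
The first condition in (\ref{fam}), with rational $\alpha>\ell'_+(m')$, gives the first inequality in (\ref{first}).
With $\alpha=\lambda$, it shows that $s^+_\lambda(m')\le0$ implies $s^-_\lambda(m)\ge0$.
The second condition shows that $s^+_\lambda(m')=-1$ implies $s^-_\lambda(m)=1$. This proves (\ref{first}).
In the same way, the third condition and (\ref{ex2}) give
\begin{equation}\label{second}
s^-_\lambda(m)=s^+_\lambda(m')=0\quad\Longrightarrow\quad k'_-(m)\le k'_+(m').
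\end{equation}

\emph{Step 4: if $R(x)$ has more than one point, its points lie in distinct pieces with a common slope.}
Let $m_1\ne m_2$ be in $R(x)$, and put $\lambda:=\max_i\ell'_-(m_i)\ge0$.
By (\ref{first}), $\lambda\le\min_i\ell'_+(m_i)$. So $\lambda<\infty$ by Lemma \ref{lem:1d}, (i), and both points are $\lambda$--critical.

Suppose that $\lambda\notin\Lambda$. Then $D$ contains a $\lambda$--well, and some $m_i$ is different from it.
By Lemma \ref{lem:1d}, (iii), this $m_i$ lies in $O$ and has $\ell'(m_i)=\lambda$, so it is exceptional for (W2).
It is not in $G$, because $\lambda$ is not the slope of a piece. This contradicts (b). Hence $\lambda\in\Lambda$.

If some $s^-_\lambda(m_i)$ were $-1$, then (\ref{first}) would give $s^+_\lambda(m_1)=s^+_\lambda(m_2)=1$,
contrary to Lemma \ref{lem:1d}, (ii). For the same reason no $s_\lambda^+(m_i)$ is $-1$.
Suppose that one point has $(s^-_\lambda,s^+_\lambda)=(1,1)$. It is then a $\lambda$--well.
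By Lemma \ref{lem:1d}, (ii), the other point has signs $(0,0)$, so it lies in a $\lambda$--piece.
All points of this piece violate (W2), which is impossible.

Thus each point has signs $(0,0)$, $(1,0)$ or $(0,1)$, and each of the last two types occurs at most once.
So we can name the two points $m,m'$ in such a way that $s^-_\lambda(m)=s^+_\lambda(m')=0$.
Then $m$ is an interior point or the right end of a $\lambda$--piece,
and $m'$ is an interior point or the left end of a $\lambda$--piece.
By (\ref{second}) and the infinite slopes of $k$ at the ends, both are interior points.
Now (\ref{second}) applies in both orders and gives $k'(m)=k'(m')$.
By strict convexity, $m$ and $m'$ lie in different pieces. This proves the assertion.
By Lemma \ref{lem:1d}, (v), $R(x)$ has at most three points.

\emph{Step 5: construction of the map.}
On the set where $\kappa_x$ is a Dirac mass, $X_1$ is already a function of $X_0$.
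By Step 4, the remaining set is, up to a $P_0$--null set, a countable disjoint union of Borel sets $A\subset S$ of the following kind.
There are $\lambda\ge0$ and $\eta>0$ such that the $\|\cdot\|$--diameter of $A$ is less than $\eta$ and,
for every $x\in A$, $\kappa_x$ is concentrated on
$$\{m\in\Gamma_x:[m-\eta,m+\eta]\text{ is contained in a $\lambda$--piece}\}.$$
We condition on $\{X_0\in A\}$, assumed to have positive probability.
It suffices to replace $X_1$ by a function of $X_0$ with the same law and the same expected cost.

Write $x=w(x)+\sigma(x)\theta(x)$, where $w(x)$ is orthogonal to $\theta(x)$ and $\sigma(x)\in\R$.
Put $L(x):=(w(x),\theta(x))$; it describes the oriented line through $x$.
We first show that the conditional law of $\sigma(X_0)$ given $L(X_0)$ has no atoms, a.s.
Let $A_0$ be the Borel set of $x\in A$ such that $\sigma(x)$ is an atom of this law given $L(X_0)=L(x)$.
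It meets each level set of $L$ in a countable set.
If $|A_0|>0$, Proposition \ref{prop}, (iii) gives $x\in A_0$ and uncountably many $t\in(0,\eta)$ with $F_t(x)\in A_0$.
For such $t$ we can choose positive $m\in\Gamma_x$ and $m'\in\Gamma_{F_t(x)}$ for which both sides of (\ref{ex1}) equal $\lambda$.
By (\ref{ex2}), $\theta(F_t(x))=\theta(x)$, and so $L(F_t(x))=L(x)$. This is a contradiction. Hence $|A_0|=0$.

We now omit the argument $X_0$. We have $X_1=w+\tau\theta$, where $\tau:=\sigma+M$.
Conditionally on $L$, apply to $\sigma$ the monotone map that sends its law to the law of $\tau$.
This gives a Borel function $\tilde\tau$ of $X_0$ such that $(L,\tilde\tau)$ and $(L,\tau)$ have the same law.
Thus $\tilde X_1:=w+\tilde\tau\theta$ has the law of $X_1$.

Let $I(L)$ be the smallest closed interval that carries the conditional law of $\sigma$, and put $\bar\sigma:=E[\sigma|L]\in I(L)$.
The length of $I(L)$ is less than $\eta$, so $\tau-I(L)$ is a.s.\ contained in a $\lambda$--piece.
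This is a property of $(L,\tau)$, so it also holds for $\tilde\tau$. Therefore
\begin{align*}
\ell(\|X_1-X_0\|)&=\ell(\tau-\bar\sigma)-\lambda(\sigma-\bar\sigma),\\
\ell(\|\tilde X_1-X_0\|)&=\ell(\tilde\tau-\bar\sigma)-\lambda(\sigma-\bar\sigma).
\end{align*}
The right sides have the same expectation. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (iii)$\Rightarrow$(i)]
Suppose that (W1) or (W2) fails.
We first construct a compact set $A\subset\R$ with $|A|>0$ and bounded Borel functions $\varphi:A\to\R$ and $r_1,r_2:A\to D$,
with $\ell\circ r_i$ bounded, such that the maps $\tau_i(\sigma):=\sigma+r_i(\sigma)$ have the following properties.

(a) $|\tau_i(\sigma)-\tau_i(\sigma')|\ge|\sigma-\sigma'|$ on $A$. The sets $\tau_1(A)$ and $\tau_2(A)$ are disjoint.
If $D=(0,\infty)$, both are at a positive distance from $A$.

(b) For all $\sigma,\sigma'\in A$,
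$$\ell(|\tau_i(\sigma)-\sigma'|)-\varphi(\sigma')\ge\ell(r_i(\sigma))-\varphi(\sigma),$$
and the inequality is strict if $i=1$ and $\sigma'\ne\sigma$.

(c) $\ell(u)>\ell(r_1(\sigma))$ for all $\sigma\in A$ and $u>r_1(\sigma)$.

Observe that, for $\lambda\ge0$, the $\lambda$--wells are exactly the strict local minimizers of $u\mapsto\ell(|u|)-\lambda u$ on $\R$.
Observe also that $\ell(u)>\ell(r)$ if $r$ is a well and $u>r$.

If (W1) fails, let $r_1,r_2$ be constant and equal to two distinct $\lambda$--wells in $D$.
Then (a)--(c) hold with $\varphi(\sigma):=-\lambda\sigma$ and a short interval $A$.

Suppose next that (W1) holds and (W2) fails.
Let $\ell$ be differentiable at $s$, and let $r\in D\setminus\{s\}$ be an $\ell'(s)$--well.
There is a compact interval $V\not\ni s$ with rational ends, contained in $(0,\infty)$ if $D=(0,\infty)$, such that
\begin{equation}\label{uniq}
\begin{split}
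&u\mapsto\ell(|u|)-\ell'(s)u\text{ has a unique minimizer $r(s)$ on $V$,}\\
&\text{and $r(s)$ lies in the middle third of $V$.}
\end{split}
\end{equation}
By Lemma \ref{lem:1d}, (iii), there is also an open interval $I\ni s$ with rational ends,
at a positive distance from $V$ and from $0$, on which $\ell$ is finite and concave.
Minimizers of $\ell(|u|)-\lambda u$ on $V$ are non--decreasing in $\lambda$, and hence unique except for countably many $\lambda$.
So, for fixed $(V,I)$, the set of $s\in I$ at which $\ell'(s)$ exists and (\ref{uniq}) holds is a Borel set.
It has positive measure for some $(V,I)$.
Take a compact subset $A'$ of it with positive measure and small diameter.
Put $A:=\{-s/2:s\in A'\}$ and, for $\sigma=-s/2$,
$$r_1(\sigma):=r(s),\qquad r_2(\sigma):=s,\qquad\varphi(\sigma):=\ell(s)/2 .$$
The function $\ell\circ r_1$ is bounded, because $r(s)$ is a minimizer and $\ell'$ is bounded on $A'$.
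Each $r_1(\sigma)$ is a well, which gives (c).
The function $r_1$ is non--decreasing and $\tau_2(\sigma)=-\sigma$, which gives (a) when $A'$ is small.
For $i=2$, (b) is the inequality $\ell((s+s')/2)\ge(\ell(s)+\ell(s'))/2$.
For $i=1$ and $h:=\sigma-\sigma'=(s'-s)/2\ne0$, (\ref{uniq}) and concavity give
$$\ell(|r(s)+h|)-\ell(r(s))>\ell'(s)h\ge\varphi(\sigma')-\varphi(\sigma).$$
So (b) holds.

We pass to $\R^d$. Let $\xi$ maximize $|\cdot|$ on $K$, and put $q(z):=z\cdot\xi/|\xi|^2$.
Then $\|\xi\|=1$ and $|q(z)|\le\|z\|$, and $q(z)=\|z\|$ only if $z=\|z\|\xi$.
Let $P_0$ be the uniform distribution on $\{\sigma\xi+w:\sigma\in A,\ q(w)=0,\ |w|\le1\}$, and put
$$\Phi_i(\sigma\xi+w):=\tau_i(\sigma)\xi+w,\qquad P_1:=\tfrac12(\Phi_1)_\#P_0+\tfrac12(\Phi_2)_\#P_0 .$$
By (a), the inverses of $\Phi_1,\Phi_2$ are Lipschitz, and $(P_0,P_1)$ is a pair as in (iii).
Put $\psi(\tau_i(\sigma)):=\ell(r_i(\sigma))-\varphi(\sigma)$. By (b), every $(X_0,X_1)\in\Pi(P_0,P_1)$ satisfies
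$$\ell(\|X_1-X_0\|)\ge\ell(|q(X_1)-q(X_0)|)\ge\varphi(q(X_0))+\psi(q(X_1))\quad\text{a.s.}$$
Both are equalities for the coupling that uses $\Phi_1$ and $\Phi_2$ with probability $1/2$ each.
So both are equalities a.s.\ for every minimizer.

For a minimizer, consider the event $\Omega_1:=\{q(X_1)\in\tau_1(A)\}$.
On $\Omega_1$, the strict inequality in (b) gives $q(X_1-X_0)=r_1(q(X_0))$.
Then (c) gives $\|X_1-X_0\|=q(X_1-X_0)$, and hence $X_0=\Phi_1^{-1}(X_1)$.
Since $P(X_1\in\cdot\,;\Omega_1)=\frac12(\Phi_1)_\#P_0$, we obtain $P(\Omega_1|X_0)=1/2$.
Thus $X_1$ is not a function of $X_0$, and (iii) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cc}]
If $\ell$ is convex on $D$, a $\lambda$--well in $D$ is the only minimizer of $f_\lambda$ on $D$, and $s$ minimizes $f_{\ell'(s)}$.
If $\ell$ is concave on $(0,\infty)$, this interval contains no wells.
In both cases (W1)--(W2) hold.
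\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
By Corollary \ref{cor:cc}, only necessity has to be shown.
If $\ell'$ is not monotone, there are $0<a<b<c$ such that $\ell'(b)$ is larger than both $\ell'(a)$ and $\ell'(c)$, or smaller than both.
In the first case, let $\max(\ell'(a),\ell'(c))<\lambda<\ell'(b)$.
The minimizers of $f_\lambda$ on $[a,b]$ lie in $(a,b)$, and there is only one except for countably many $\lambda$.
So $(a,b)$ contains a $\lambda$--well for a set of these $\lambda$ of positive measure.
The Lipschitz function $\ell'$ takes all these values on $(b,c)$, and therefore takes them on a set of positive measure.
Thus (W2) fails. In the second case, exchange the roles of $(a,b)$ and $(b,c)$. This proves (i).

For (ii), we may now assume that $\ell$ is convex or concave on $(0,\infty)$.
If it is not convex on $[0,\infty)$, then it jumps at $0$, or it is concave and not affine.
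In either case $\ell'(s)<\ell'_+(0)$ for all $s$ in some interval.
For these $s$ the point $0$ is an $\ell'(s)$--well, and (W2) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:speed}]
Let $(X_0,X_1,M)$ be a minimizer, and take $(Y_0,Y_1)$ and $\theta$ from Theorem \ref{thm:dir}.
By stochastic domination and gluing, we can realize them on one probability space so that $R:=\|Y_1-Y_0\|\le\|X_1-X_0\|$.
Then $(Y_0,Y_1,M)$ is a minimizer.

Let $\zeta,\zeta'\in Z$ satisfy $m<m'$ and $r:=\|y-x\|>r':=\|y'-x'\|$.
Exchanging $m$ and $m'$ keeps both triples in $Z$ and changes their total cost by $(g(m')-g(m))(r-r')<0$.
By Lemma \ref{lem:K}, the law of $(Y_0,Y_1,M)$ is concentrated on a set on which $m<m'$ implies $r\le r'$.
On this set $r=\rho(m)$ for a non--decreasing function $\rho$, except for countably many values of $m$.
Hence $Y_1=Y_0+\rho(M)\theta(Y_0)$ a.s.\ on the event that $M$ is not an atom of its law.

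If $m$ is an atom, the law of $Y_0$ given $M=m$ is absolutely continuous.
Apply Corollary \ref{cor:cc} to the conditional laws of $Y_0$ and $Y_1$,
with the convex cost that equals $r$ for $r\le m$ and $\infty$ for $r>m$.
On $\{M=m\}$, replace $Y_1$ by the image of $Y_0$ under the resulting map.
This preserves the three marginals and the constraint, and does not increase the cost.
Doing this for all atoms gives $\Phi$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:1d}]
Put $D^\circ:=\R$ if $D=[0,\infty)$, and $D^\circ:=D$ otherwise.
By (W1) and our extension of $\ell$, the function $f_\lambda$ has at most one strict local minimizer in $D^\circ$ for every $\lambda>-1$.
(For $-1<\lambda<0$ the only candidate is $0$.)
Below, $J,J',J_i$ denote nondegenerate compact intervals in $D^\circ$ at whose left end $\ell$ is finite.
The slope of $\ell$ over $J$ is $\ell[J]\in[-1,\infty]$, and $J\le J'$ means $\max J\le\min J'$.

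Let $J\le J'$ and $\ell[J]<\lambda<\ell[J']$.
The lower semicontinuous function $f_\lambda$ attains its minimum over $[\min J,\max J']$, and only at interior points.
If $r$ and $r'$ are minimizers for $\lambda$ and $\lambda'$, then $(\lambda'-\lambda)(r'-r)\ge0$.
So the minimizer is unique except for countably many $\lambda$. Thus:
\begin{equation}\label{valley}
\begin{split}
&\text{for all but countably many $\lambda\in(\ell[J],\ell[J'])$,}\\
&\text{$f_\lambda$ has a strict local minimizer in $(\min J,\max J')$.}
\end{split}
\end{equation}
It follows that there are no $J_1\le J_2\le J_3\le J_4$ with
\begin{equation}\label{zig}
\max(\ell[J_1],\ell[J_3])<\min(\ell[J_2],\ell[J_4]).
\end{equation}

(i) Let $J$ shrink to $r$ within $(-\infty,r)$.
If $\ell[J]$ had two limit points, we could choose intervals of small and of large slope alternately and obtain (\ref{zig}).
So $\ell[J]$ converges. By left continuity the same limit is obtained for $J\subset(-\infty,r]$, and it equals $\ell'_-(r)$.
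The same holds on the right if $\ell$ is right continuous at $r$. Otherwise $\ell'_+(r)=\infty$.

Suppose that $\ell'_+=\infty$ at $r_1<r_2$. Fix $J_1$ ending at $r_1$ and $J_3\subset(r_1,r_2]$ ending at $r_2$.
Their slopes are finite, so short intervals $J_2,J_4$ starting at $r_1,r_2$ give (\ref{zig}).

Finally, $f_\lambda$ is monotone on a small open interval on each side of $r$, unless it is infinite there.
Indeed, we could otherwise choose slopes below and above $\lambda$ alternately. This gives the assertion on signs.

(ii) Let $r_1<r_2$ be $\lambda$--critical. Take $J_1,J_3$ ending at $r_1,r_2$, and $J_2,J_4$ starting there.
If $s^+_\lambda=1$ at both points, first fix $J_2,J_4$ with slopes above $\lambda$ and then take $J_1,J_3$ short.
If $s^-_\lambda=1$ at both points, first fix $J_1,J_3$ with slopes below $\lambda$ and then take $J_2,J_4$ short.
In both cases we obtain (\ref{zig}).

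(iii) Take $h\in(0,|r-r_0|)$ so small that the open interval
$$U_0:=(\ell[r_0-h,r_0],\ \ell[r_0,r_0+h])$$
contains $\lambda$.
If $J\le J'$ are close to $r$, then $(\ell[J],\ell[J'])$ does not meet $U_0$, since (\ref{zig}) is impossible.
With $J=[r-t,r]$, $J'=[r,r+t]$ and $t\downarrow0$, this gives $\ell'_-(r)=\ell'_+(r)=\lambda$. In particular $r\ne0$.
By the proof of (i), the slopes over all intervals close to $r$ lie in $U_0$.
Hence $\ell[J]\ge\ell[J']$ whenever $J\le J'$ are close to $r$. This is concavity.

(iv) Let $U$ be the union of the open intervals $(\ell[J],\ell[J'])$ over all $J\le J'$.
It is a union of countably many of them. By (\ref{valley}), all but countably many $\lambda\ge0$ in $U$ have a well in $D$.
Let $r_1<r_2$ be $\lambda$--critical. If $f_\lambda$ is constant on $[r_1,r_2]$, then $\lambda$ is the slope of a piece.
Otherwise $\ell[J]\neq\lambda$ for some $J\subset[r_1,r_2]$.
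If $\ell[J]>\lambda$, short intervals ending at $r_1$ show that $(\lambda,\ell[J])\subset U$.
If $\ell[J]<\lambda$, short intervals starting at $r_2$ show that $(\ell[J],\lambda)\subset U$.
So $\lambda$ lies in $U$ or is an end point of a component of $U$.
There are countably many pieces and countably many components, and (iv) follows.

(v) Suppose that there are four $\lambda$--pieces, and choose compact intervals $I_1\le I_2\le I_3\le I_4$ in them.
Between $I_j$ and $I_{j+1}$ there is an interval $I'_j$ with $\ell[I'_j]\ne\lambda$.
For some $i<j$, the slopes over $I'_i$ and $I'_j$ are on the same side of $\lambda$.
If they are larger, then $I_i,I'_i,I_j,I'_j$ satisfy (\ref{zig}).
If they are smaller, then $I'_i,I_{i+1},I'_j,I_{j+1}$ do.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKP} L. Ambrosio, B. Kirchheim, A. Pratelli, Existence of optimal transport maps for crystalline norms, Duke Math. J. 125 (2004), 207--241.

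\bibitem{AP} L. Ambrosio, A. Pratelli, Existence and stability results in the $L^1$ theory of optimal transportation, Lecture Notes in Math. 1813, Springer, 2003, 123--160.

\bibitem{BB} M. Bardelloni, S. Bianchini, The decomposition of optimal transportation problems with convex cost, Bull. Inst. Math. Acad. Sin. (N.S.) 11 (2016).

\bibitem{BGMS} M. Beiglb\"ock, M. Goldstern, G. Maresch, W. Schachermayer, Optimal and better transport plans, J. Funct. Anal. 256 (2009), 1907--1927.

\bibitem{BC} S. Bianchini, F. Cavalletti, The Monge problem for distance cost in geodesic spaces, Comm. Math. Phys. 318 (2013), 615--673.

\bibitem{Br} Y. Brenier, Polar factorization and monotone rearrangement of vector--valued functions, Comm. Pure Appl. Math. 44 (1991), 375--417.

\bibitem{CFM} L. Caffarelli, M. Feldman, R. J. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, J. Amer. Math. Soc. 15 (2002), 1--26.

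\bibitem{Ca} L. Caravenna, A proof of Sudakov theorem with strictly convex norms, Math. Z. 268 (2011), 371--407.

\bibitem{CH} F. Cavalletti, M. Huesmann, Existence and uniqueness of optimal transport maps, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 32 (2015), 1367--1377.

\bibitem{CD} T. Champion, L. De Pascale, The Monge problem in $\R^d$, Duke Math. J. 157 (2011), 551--572.

\bibitem{CD2} T. Champion, L. De Pascale, On the twist condition and $c$--monotone transport plans, Discrete Contin. Dyn. Syst. 34 (2014), 1339--1353.

\bibitem{CJY} P. Chen, F. Jiang, X.-P. Yang, Optimal transportation in $\R^n$ for a distance cost with a convex constraint, Z. Angew. Math. Phys. 66 (2015), 587--606.

\bibitem{EG} L. C. Evans, W. Gangbo, Differential equations methods for the Monge--Kantorovich mass transfer problem, Mem. Amer. Math. Soc. 137 (1999), no. 653.

\bibitem{GM} W. Gangbo, R. J. McCann, The geometry of optimal transportation, Acta Math. 177 (1996), 113--161.

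\bibitem{Gi} N. Gigli, Optimal maps in non branching spaces with Ricci curvature bounded from below, Geom. Funct. Anal. 22 (2012), 990--999.

\bibitem{JS} C. Jimenez, F. Santambrogio, Optimal transportation for a quadratic cost with convex constraints and applications, J. Math. Pures Appl. 98 (2012), 103--113.

\bibitem{Ke} H. G. Kellerer, Duality theorems for marginal problems, Z. Wahrsch. Verw. Gebiete 67 (1984), 399--432.

\bibitem{MY} T. Mikami, H. Yamamoto, A remark on the Lagrangian formulation of optimal transport with a non--convex cost, arXiv preprint, December 2022.

\bibitem{PPS} P. Pegon, D. Piazzoli, F. Santambrogio, Full characterization of optimal transport plans for concave costs, Discrete Contin. Dyn. Syst. 35 (2015), 6113--6132.

\bibitem{Sa} F. Santambrogio, Absolute continuity and summability of transport densities: simpler proofs and new estimates, Calc. Var. Partial Differential Equations 36 (2009), 343--354.

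\bibitem{Su} V. N. Sudakov, Geometric problems in the theory of infinite--dimensional probability distributions, Proc. Steklov Inst. Math. 141 (1979).

\bibitem{TW} N. S. Trudinger, X.-J. Wang, On the Monge mass transfer problem, Calc. Var. Partial Differential Equations 13 (2001), 19--31.

\bibitem{V} C. Villani, Optimal Transport: Old and New, Springer, 2009.

\end{thebibliography}

\end{document}
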